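# The choice of covariance square root in two-step nonparametric regression estimation

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20, 15A45

*Keywords:* Local linear estimation; Pre-whitening; Cholesky ordering; Determinantal measures

**Abstract.** Two-step estimators of a nonparametric regression with correlated errors factor the error covariance as $\Omega=PP'$. The factor is not unique, and the asymptotic variance depends on it. We take the regressors to be independent and $\Omega$ to be known, with eigenvalues bounded away from zero and infinity. We characterize the optimal factor, which is never triangular unless $\Omega$ is diagonal. The main result determines, for the variance-weighted two-step estimator, the loss from using a Cholesky factor with the observations listed in the best possible order. Let $\rho$ be the ratio of the variance under the optimal factor to the benchmark variance given by the diagonal of $\Omega^{-1}$. Over all dimensions and all covariances with $\rho\le t$, the worst ratio of the best Cholesky variance to the optimal variance is $(4/\pi^2)(\log t+2\log\log t)+O(1)$ as $t\to\infty$. In dimension $n$ it is asymptotic to $(4/\pi^2)\log n$, and under condition number $\kappa$ to $(2/\pi^2)\log\kappa$. Greedy pivoting obeys the first law with the constant $1$ in place of $4/\pi^2$.

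## 1. Introduction

Several estimators for nonparametric regression with correlated errors first transform the model so that its errors become uncorrelated, and then smooth the transformed responses. Ruckstuhl et al. [16] and Linton et al. [8] do this for clustered data, and Xiao et al. [20] for time series. Martins-Filho and Yao [9] give a version for a general covariance matrix, which Su et al. [18] improve by weighting the second step. The model is

$$Y_i=m(X_i)+U_i,\quad i=1,\dots,n,\qquad E(U)=0,\quad E(UU')=\Omega, \tag{1}$$

and the transformation is built from a matrix $P$ with $PP'=\Omega$.

Such a $P$ is determined only up to an orthogonal matrix. In generalized least squares this is immaterial. Here it matters, because the asymptotic variance depends on the diagonal of $P^{-1}$. The two applications in [9] make different choices: the symmetric root for panel data, and the Cholesky factor for autoregressive errors. A Cholesky factor depends in turn on the order in which the observations are listed. We ask which root is best, and whether some ordering always makes the Cholesky factor nearly as good.

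The first question reduces to a matrix problem of a known type. Garthwaite et al. [5] and Kessy et al. [6] select whitening matrices by related criteria. For the weighted estimator, the problem coincides with minimum-error discrimination of linearly independent pure quantum states, whose optimality condition is known; see Mochon [12]. Section 2 makes this reduction. One consequence is that, for stationary errors that are not white noise, the innovation variance attained in [9,18,20] is not the smallest variance available to these estimators.

The second question is the subject of our main result. Consider the weighted estimator, and let $L$ be the variance under the best of the $n!$ Cholesky factors divided by the variance under the optimal root. Let $\rho$ be the latter variance divided by a benchmark that depends on the diagonal of $\Omega^{-1}$. We prove that, in every dimension,

$$L\le \frac4{\pi^2}\log(\rho L^2)+2, \tag{2}$$

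and that (2) is sharp up to the additive constant. By contrast, the given order of the observations can lose a power of $\rho$. We also find the best guarantee for reordering that depends only on the eigenvalues, and the worst case of greedy pivoting.

Logarithmic comparisons between determinants and related factorization norms appear in Matoušek et al. [10], so a loss of order $\log n$ is not unexpected. Gram–Schmidt measurements, the quantum counterpart of Cholesky factors, are used by Nussbaum and Szkoła [15] to bound error exponents. To our knowledge, neither the dimension-free inequality (2) nor the sharp constants have been obtained before. The proof uses the nesting theorem of Borcea et al. [2]. It also borrows two ideas: randomized subset selection with weights from a convex program, as in Nikolov [14], and comparison of the entropy of a random set with that of a product measure, as in Anari et al. [1].

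All comparisons are within the class of whitening estimators, whose merit is that the second step is a regression with uncorrelated errors. Estimators of other kinds, such as those of Wang [19] and Linton and Mammen [7], attain the benchmark itself in their settings.

Section 2 gives the limiting distribution and the optimal root. Section 3 treats Cholesky factors. Section 4 applies the results to clustered and stationary errors, and Section 5 is a summary. Proofs are collected in Appendix A.

## 2. Two-step estimation with an arbitrary square root

Call $V=(v_{ij})$ a *whitening matrix* if $V'V=\Omega^{-1}$, that is, if $V=P^{-1}$ with $PP'=\Omega$. Put $H=\operatorname{diag}\{v_{ii}^{-1}\}$. Let $\vec y$ be the vector of responses and $\check m$ the vector of local linear fitted values with bandwidth $h_n$. The pseudo-responses of [9] are

$$\check Z=HV\vec y-(HV-I_n)\check m .$$

The two-step estimator $\hat m(x)$ is the value of $a_0$ in the minimizer of

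$$\sum_{i=1}^n c_iK\Big(\frac{X_i-x}{g_n}\Big)\big(\check Z_i-a_0-a_1(X_i-x)\big)^2 .$$

The *unweighted* estimator of [9] has $c_i=1$. The *weighted* estimator of [18] has $c_i=v_{ii}^2$. Throughout, $C$ is a generic positive constant.

**Assumption A1.** 1. The $X_i$ are independent, with uniformly Lipschitz densities $f_i$ on $[0,1]$ and $C^{-1}\le f_i\le C$. 2. The function $m$ is twice continuously differentiable on $[0,1]$, and $x\in(0,1)$.

**Assumption A2.** 1. $K$ is a symmetric Lipschitz density supported in $[-1,1]$, with $K(0)>0$ and variance $\sigma_K^2$. 2. $g_n\asymp n^{-1/5}$, $nh_n^4\to0$ and $nh_n/\log n\to\infty$.

**Assumption A3.** 1. $U_i=\sum_{l\ge1}p_{il}\varepsilon_l$, where the non-random coefficients may depend on $n$. The $\varepsilon_l$ are iid from a fixed law with mean zero and unit variance, and are independent of the regressors. 2. $\Omega$ is known and its eigenvalues lie in $[C^{-1},C]$.

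The bandwidth $h_n\asymp n^{-3/10}$ used in the simulations of [9] satisfies A2. Assumption A3 does not require the components of $VU$ to be independent.

**Theorem 1.** *Under A1–A3, let $V$ be any non-random sequence of whitening matrices with $\min_i|v_{ii}|\ge C^{-1}$. For both estimators,*

$$\frac{\sqrt{ng_n}}{\sigma_n}\Big(\hat m(x)-m(x)-\tfrac12g_n^2\sigma_K^2m^{(2)}(x)\Big)\xrightarrow{d}N\Big(0,\int K^2\Big),\qquad \sigma_n^2=\frac{n\sum_ic_i^2f_i(x)v_{ii}^{-2}}{\big(\sum_ic_if_i(x)\big)^2}.$$

These variances are the ones found in [9,18]. Theorem 3 of [9] allows dependent regressors, but requires absolutely summable rows and columns of $HV$. Theorem 1 dispenses with that condition, so that it covers every root compared below.

Write $f_i=f_i(x)$, and define

$$\mathcal V(V)=\sum_if_iv_{ii}^{-2},\qquad \mathcal I(V)=\sum_if_iv_{ii}^2 .$$

Then $\sigma_n^2=n\mathcal V(V)/(\sum_if_i)^2$ for the unweighted estimator and $\sigma_n^2=n/\mathcal I(V)$ for the weighted one. The leading bias does not depend on $V$. Changing the sign of a row of $V$ has no effect, so we take diagonals to be nonnegative.

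For a positive diagonal matrix $\Lambda=\operatorname{diag}\{\lambda_i\}$, let

$$V_\Lambda=(\Lambda\Omega^{-1}\Lambda)^{1/2}\Lambda^{-1}.$$

This is symmetric whitening applied to the rescaled errors $U_i/\lambda_i$.

**Theorem 2.** *Let $\Omega$ be positive definite and all $f_i>0$.*

1. *$\mathcal I$ has a unique maximizer. It is the only whitening matrix with positive diagonal such that $V=V_\Lambda$ for $\lambda_i=f_iv_{ii}$.*
2. *$\mathcal V$ has a unique minimizer. It is the only whitening matrix with positive diagonal such that $V=V_\Lambda$ for $\lambda_i=f_iv_{ii}^{-3}$.*
3. *Unless $\Omega$ is diagonal, neither optimizer is triangular in any ordering of the observations.*

Part 1 is the optimality condition discussed in [12], and we include its short proof. The diagonal entries of every $V_\Lambda$ are at least $\|\Omega\|^{-1/2}$, by operator monotonicity of the square root. The same bound holds for the inverse of any Cholesky factor, since then $v_{ii}^{-2}$ is a prediction error variance. Theorem 1 therefore applies to all of these matrices.

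## 3. Cholesky factors — The best ordering

This section concerns the weighted estimator, and its results are inequalities for positive definite matrices. Let $F=\operatorname{diag}\{f_i\}$ and $G=F^{1/2}\Omega^{-1}F^{1/2}$. Every positive definite $G$ arises in this way. With $R=VF^{1/2}$ we have $R'R=G$ and $\mathcal I(V)=\sum_ir_{ii}^2$.

Write $G_S$ for the principal submatrix indexed by $S$, with $\det G_\emptyset=1$. An ordering $\mathbf j=(j_1,\dots,j_n)$ has initial segments $S_k=\{j_1,\dots,j_k\}$ and *pivots*

$$d_k(\mathbf j)=\frac{\det G_{S_k}}{\det G_{S_{k-1}}}.$$

The pivots are the squared diagonal entries of the root $R$ that is upper triangular in the order $\mathbf j$. This root corresponds to the Cholesky factor of $\Omega$ with the observations listed as $j_n,\dots,j_1$. Define

$$\mathcal I_c=\max_{\mathbf j}\sum_kd_k(\mathbf j),\qquad \mathcal I_o=\max_{R'R=G}\sum_ir_{ii}^2,\qquad \mathcal I_*=\operatorname{tr}G=\sum_if_i(\Omega^{-1})_{ii}.$$

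Then $\mathcal I_c\le\mathcal I_o\le\mathcal I_*$, and $n/\mathcal I_*$ is the benchmark variance. The two variance ratios of the Introduction are

$$L=\mathcal I_o/\mathcal I_c,\qquad \rho=\mathcal I_*/\mathcal I_o .$$

Every ordering has pivot sum at least $n(\det G)^{1/n}$, by the arithmetic–geometric mean inequality. Our first result shows what a good ordering adds to this. Let $\delta_k$ be the average of the $k\times k$ principal minors of $G$, with $\delta_0=1$. It depends only on the eigenvalues of $G$.

**Theorem 3.** *For every positive definite $G$,*

$$\mathcal I_c\ge\sum_{k=1}^n\frac{\delta_k}{\delta_{k-1}}. \tag{3}$$

*Conversely, if $G$ has condition number $\kappa$, there is a matrix with the same eigenvalues for which $\mathcal I_c$ exceeds the right side of (3) by at most $C\|G\|\sqrt{\kappa n}$, where $C$ is an absolute constant.*

Under A1 and A3 both sides of (3) are of order $n$. Thus (3) is asymptotically the best guarantee that the spectrum can provide. It does not compare $\mathcal I_c$ with $\mathcal I_o$, which also depends on the eigenvectors. That comparison is our main result.

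**Theorem 4.** *Inequality (2) holds for every positive definite matrix $G$ of every dimension. Moreover, as $t\to\infty$,*

$$\sup\{L(G):\rho(G)\le t\}=\frac4{\pi^2}\big(\log t+2\log\log t\big)+O(1), \tag{4}$$

*where the supremum is over all dimensions.*

Equivalently, if every Cholesky factor loses a factor $L$ against the best root, then the best root loses at least $L^{-2}e^{\pi^2(L-2)/4}$ against the benchmark. This bound is attained up to a constant factor along a family with $L\to\infty$.

**Corollary 1.** *The supremum of $L$ over $n\times n$ matrices is*

$$\frac4{\pi^2}\log n+O(\log\log n),\qquad n\to\infty .$$

*The supremum of $L$ over all dimensions, all positive $f_i$ and all $\Omega$ with condition number at most $\kappa$ is*

$$\frac2{\pi^2}\log\kappa+O(\log\log\kappa),\qquad \kappa\to\infty .$$

The ordering in Theorems 3 and 4 is obtained by a probabilistic argument. A computable alternative is the pivoting rule of Businger and Golub [3], which chooses each $j_k$ in turn to maximize $d_k$ and takes $O(n^3)$ operations. Let $\mathcal I_p$ be its pivot sum, with ties broken arbitrarily, and let $L_p=\mathcal I_o/\mathcal I_p$.

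**Theorem 5.** *For every positive definite $G$ we have $L_p\le\log(\rho L_p^2)+3$. Moreover, as $t\to\infty$,*

$$\sup\{L_p(G):\rho(G)\le t\}=\log t+2\log\log t+O(1).$$

The worst case of greedy pivoting is therefore asymptotically $\pi^2/4$ times the worst case of the best ordering.

Theorem 4 also has a reading outside regression. Suppose $G$ is the Gram matrix of linearly independent real pure states, weighted by their prior probabilities. Then $\mathcal I_*=1$, and $\mathcal I_o$ is the optimal probability $p$ of identifying the state [12]. The theorem says that some Gram–Schmidt basis succeeds with probability at least $(\pi^2/4-o(1))\,p/\log(1/p)$ as $p\to0$, and that the constant is sharp.

## 4. Selected applications

### 4.1. Clustered data

Let $\Omega=I_N\otimes\Sigma$, where $\Sigma$ is a fixed $J\times J$ matrix and the regressor densities are the same in every cluster. The quantities $\mathcal I_*$ and $\mathcal I_c$ add over clusters, and so does $\mathcal I_o$ by Theorem 2. Hence $L$ and $\rho$ are those of a single cluster. In particular, the matrices that show Theorem 4 to be sharp occur in models satisfying A1–A3, and the worst loss for clusters of size $J$ is asymptotic to $(4/\pi^2)\log J$.

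In the random effects model, $\Sigma=\sigma_\varepsilon^2I_J+\sigma_\alpha^21_J1_J'$. Suppose that the regressors have a common density. Since $\Sigma^{-1/2}$ has constant diagonal, Theorem 2 shows that the symmetric root used in [9] is optimal for both estimators. All principal minors of a given size are equal, so (3) holds with equality for a single cluster.

This model also shows that weighting is essential for a logarithmic law. Take $J=2$, so that $\kappa=1+2\sigma_\alpha^2/\sigma_\varepsilon^2$. The average of $v_{ii}^{-2}$ is at least $(\sigma_\alpha^2+\sigma_\varepsilon^2)/2$ for either Cholesky factor, and at most $4\sigma_\varepsilon^2$ for the symmetric root. For the unweighted estimator, every ordering thus loses a factor of at least $(\kappa+1)/16$.

### 4.2. Stationary errors

Let $\Omega_{jk}=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm i(j-k)t}\varphi(t)\,dt$, with $\varphi$ even, continuous and positive. Write $\mathcal M_a=\big((2\pi)^{-1}\int\varphi^a\big)^{1/a}$ for the power mean of $\varphi$, and $\mathcal M_0$ for its geometric mean, which is the innovation variance.

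**Corollary 2.** *Suppose that $f_i=f$ for all $i$. For both estimators, $f\sigma_n^2\to\mathcal M_0$ under the Cholesky factor in time order, while $f\sigma_n^2\to\mathcal M_{-1/2}$ under both the symmetric root and the optimal root. The benchmark satisfies $nf/\mathcal I_*\to\mathcal M_{-1}$.*

We have $\mathcal M_{-1/2}<\mathcal M_0$ unless $\varphi$ is constant. Since the product of the pivots does not depend on the ordering, time order is asymptotically the *worst* ordering for the weighted estimator.

For example, let $U_i=\varepsilon_i-2\theta\varepsilon_{i-1}+\theta^2\varepsilon_{i-2}$ with $0<\theta<1$. Then

$$\mathcal M_0=1,\qquad \mathcal M_{-1/2}=(1-\theta^2)^2,\qquad \mathcal M_{-1}=\frac{(1-\theta^2)^3}{1+\theta^2}.$$

Time order loses the factor $(1-\theta^2)^{-2}$. By Theorem 4, relisting the observations reduces the limiting loss of the weighted estimator to at most $(4/\pi^2+o(1))\log\frac1{1-\theta}$ as $\theta\uparrow1$.

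Table 1 evaluates the limiting variances for the two error structures simulated in [9].

**Table 1.** Limit of $f\sigma_n^2$, with Cholesky factors in the given order.

| Errors | Local linear | Cholesky, unweighted | Cholesky, weighted | Optimal root | Benchmark |
|---|---|---|---|---|---|
| Random effects, $J=2$, $\sigma_\alpha^2=4$, $\sigma_\varepsilon^2=1$ | 5 | 3.4 | 2.647 | 2.25 | 1.8 |
| AR(2), coefficients $0.5$ and $-0.4$ | 1.365 | 1 | 1 | 0.837 | 0.709 |

## 5. Summary

The square root of the error covariance is a tuning parameter of the two-step estimator. The optimal root is a symmetric root in rescaled units, and no Cholesky factor is optimal when errors are correlated. For the weighted estimator, the best ordering keeps the loss of a Cholesky factor logarithmic, with the exact constant $4/\pi^2$, while greedy pivoting has the constant $1$. The distribution theory assumes a known covariance and independent regressors. The matrix inequalities need only positive definiteness.

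## Appendix A

**Proof of Theorem 1.** Write $h,g$ for the bandwidths, and put $B=HV-I_n$. This matrix has zero diagonal and $\|B\|\le C$. Let $\vec m=(m(X_1),\dots,m(X_n))'$.

*Step 1: the first-stage smoother.* Partition $[0,1]$ into cells of equal length $\ell$, where $\ell/h\to0$ and $n\ell/\log n\to\infty$. By Chernoff's inequality, with probability tending to one every cell contains between $n\ell/C$ and $Cn\ell$ regressors. We work on this event.

The normalized $2\times2$ local linear design matrix at $t\in[0,1]$ then has eigenvalues in $[C^{-1},C]$ and is $C/h$-Lipschitz in $t$. So the weight of observation $l$ at $t$ vanishes for $|X_l-t|>h$, is bounded by $C/(nh)$, and is $C/(nh^2)$-Lipschitz in $t$.

Let $\Gamma$ be the first-stage smoother matrix, and let $\Pi$ be the orthogonal projection that averages within cells. Bounding absolute row and column sums gives

$$\|\Gamma\|\le C,\qquad \|(I_n-\Pi)\Gamma\|\le C\ell/h .$$

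Also $\check m-\vec m=\Gamma U+b$ with $\max_j|b_j|\le Ch^2$, because linear functions are reproduced.

*Step 2: decomposition.* Put $z_i=(X_i-x)/g$ and $k_i^{(r)}=c_iK(z_i)z_i^r$ for $r=0,1$. Then $\hat m(x)=w'\check Z$ with $w=(ng)^{-1}(\alpha_0k^{(0)}+\alpha_1k^{(1)})$. Chebyshev's inequality gives $\alpha_0=n/\sum_ic_if_i+o_p(1)$ and $\alpha_1=o_p(1)$. Together with Taylor's theorem it also gives

$$w'\vec m=m(x)+\tfrac12g^2\sigma_K^2m^{(2)}(x)+o_p(g^2),\qquad ng\|Hw\|^2=\sigma_n^2\int K^2+o_p(1).$$

Now

$$\hat m(x)=w'\vec m+w'HVU-w'Bb-w'B\Gamma U,$$

and $|w'Bb|\le C\|w\|\sqrt n\,h^2=o_p((ng)^{-1/2})$.

*Step 3: the last term.* Let $k$ be either $k^{(0)}$ or $k^{(1)}$. It suffices to show that $\|\Gamma'B'k\|=o_p(\sqrt{ng})$. By Step 1,

$$\|\Gamma'B'k\|\le C\|\Pi B'k\|+C(\ell/h)\|k\|,\qquad \|\Pi B'k\|^2\le\frac C{n\ell}\sum_\chi(k'B\chi)^2,$$

where $\chi$ runs over the indicator vectors of the cells. Note that $\|k\|=O_p(\sqrt{ng})$.

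The means and variances of the $k_i$ are $O(g)$, and those of the $\chi_i$ are $O(\ell)$. Split both vectors into their means and centered parts. Independence, the zero diagonal of $B$ and the bound $\|B\|_F^2\le Cn$ give

$$E(k'B\chi)^2\le C(n^2g^2\ell^2+ng\ell^2+ng^2\ell+ng\ell).$$

Summing over the $1/\ell$ cells, $\|\Pi B'k\|^2=O_p(ng^2+g/\ell)=o_p(ng)$.

*Step 4: normality.* We have $w'HVU=w'HQ\varepsilon$, where $Q=V(p_{il})$ has orthonormal rows. Its conditional variance given the regressors is $\|Hw\|^2$. The columns of $Q$ have norms $\nu_l\le1$ with $\sum_l\nu_l^2=n$.

The $l$th coordinate of $Q'H(k-Ek)$ has fourth moment at most $C\nu_l^4$, so the largest coordinate is $O_p(n^{1/4})$. Also $\|Q'HEk\|\le Cg\sqrt n$. Both bounds are $o(\sqrt{ng})$. Hence the largest coefficient of $w'HQ$ is $o_p(\|Hw\|)$, and Lindeberg's theorem applies conditionally on the regressors. □

**Proof of Theorem 2.** We use two consequences of the singular value decomposition. If $\operatorname{tr}(QN)\le\operatorname{tr}N$ for all orthogonal $Q$, then $N$ is symmetric and positive semidefinite. If $N$ is nonsingular, then $\operatorname{tr}(TN)$ has a unique maximizer over $\|T\|\le1$, and it satisfies $TN=(N'N)^{1/2}$.

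*Part 1.* Let $R$ maximize $\sum_ir_{ii}^2$ subject to $R'R=G$, with nonnegative diagonal. Put $M=R\operatorname{diag}\{r_{ii}\}$. For orthogonal $Q$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(QM)=\sum_i(QR)_{ii}r_{ii}\le\mathcal I_o=\operatorname{tr}M .$$

So $M$ is symmetric and positive semidefinite.

Suppose that $S=\{i:r_{ii}=0\}$ is nonempty. The columns of $M$ indexed by $S$ vanish, hence so do the rows, and $r_{ij}=0$ for $i\in S$, $j\notin S$. The block $R_S$ is therefore nonsingular. An orthogonal transformation of the rows in $S$ makes it positive definite and increases the objective, a contradiction. Thus $M$ is positive definite.

Conversely, suppose that $R$ has positive diagonal and that $M$ is symmetric positive definite. Any other root is $QR$, where $Q$ is orthogonal with rows $q_i'$. Then

$$(QR)_{ii}^2=\frac{(q_i'Me_i)^2}{M_{ii}}\le q_i'Mq_i .$$

The right sides sum to $\operatorname{tr}M=\sum_ir_{ii}^2$, and equality forces $q_i=\pm e_i$. Finally, $M=V\Lambda$ with $\lambda_i=f_iv_{ii}$, and this matrix is symmetric positive definite exactly when $V=V_\Lambda$.

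*Part 2.* Minimize $\mathcal V$ over the members of the compact convex set $\{T\Omega^{-1/2}:\|T\|\le1\}$ that have positive diagonal. The objective is strictly convex in the diagonal and diverges when a diagonal entry tends to zero. So a minimizer exists, and its diagonal is unique.

By the first-order condition, $V$ is a minimizer exactly when it maximizes $W\mapsto\operatorname{tr}(W\Lambda)$ over the set, with $\lambda_i=f_iv_{ii}^{-3}$. The unique such maximizer is $V_\Lambda$, which is a whitening matrix.

*Part 3.* The matrix $V_\Lambda\Lambda$ is symmetric. If it is triangular in some ordering, then it is diagonal, and so is $\Omega$. □

The remaining proofs use two lemmas. Write $\log_+a=\max\{0,\log a\}$, and put

$$\Phi_{\mathbf j}(u)=\sum_k\log_+\frac{d_k(\mathbf j)}u,\qquad u>0 .$$

**Lemma 1.** *For every ordering, $\sum_kd_k(\mathbf j)=\int_0^\infty\Phi_{\mathbf j}(u)\,du$, and*

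$$\max_{0\le k\le n}\log\det(G_{S_k}/u)\le\Phi_{\mathbf j}(u)\le\max_S\log\det(G_S/u).$$

*Proof.* The identity follows from $\int_0^\infty\log_+(d/u)\,du=d$. The first inequality follows from $\det G_{S_k}=d_1\cdots d_k$.

For the second, let $R$ be the triangular root and $S=\{j_k:d_k>u\}$. The Cauchy–Binet formula gives $\det G_S\ge(\det R_S)^2=\prod_{j_k\in S}d_k$. □

Let $\Delta_k(N)$ denote the sum of the $k\times k$ principal minors of $N$.

**Lemma 2.** *For every positive definite $N$ there is a random ordering such that, for every $k$ and every $S$ of size $k$,*

$$P(S_k=S)=\det N_S/\Delta_k(N).$$

*Proof.* The measure $S\mapsto\det N_S/\det(I_n+N)$ is determinantal with kernel $N(I_n+N)^{-1}$. It is therefore strongly Rayleigh [2, Proposition 3.5].

For a strongly Rayleigh measure, the conditional law given $|S|=k$ stochastically dominates the conditional law given $|S|=k-1$, provided both events have positive probability [2, Theorem 4.19]. By Strassen's theorem [17], these two laws can be coupled so that the smaller set is contained in the larger. Joining the couplings into a Markov chain gives $S_1\subset\dots\subset S_n$. □

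**Proof of Theorem 3.** Take the random ordering of Lemma 2 with $N=G$. Convexity of $a\log a$ gives

$$E\log\det G_{S_k}=\sum_{|S|=k}\frac{\det G_S}{\Delta_k(G)}\log\det G_S\ge\log\delta_k .$$

By Newton's inequalities, $\delta_k/\delta_{k-1}$ is nonincreasing in $k$. Lemma 1 now yields

$$E\Phi_{\mathbf j}(u)\ge\max_k\log\frac{\delta_k}{u^k}=\sum_k\log_+\frac{\delta_k}{u\,\delta_{k-1}} .$$

Integration over $u$ proves (3).

For the converse we may assume $n\ge3$. Let $O$ be Haar distributed on $SO(n)$. For $|S|=k$, let $O_S$ consist of the columns indexed by $S$, and put $\phi_S(O)=\log\det(O_S'GO_S)$. By symmetry $Ee^{\phi_S}=\delta_k$, so $E\phi_S\le\log\delta_k$.

The gradient of $\phi_S$ is $2GO_S(O_S'GO_S)^{-1}$. Its squared Frobenius norm is at most $4\|G\|\operatorname{tr}(O_S'GO_S)^{-1}\le4n\kappa$. An $a$-Lipschitz function on $SO(n)$ exceeds its mean by $\eta$ with probability at most $\exp(-n\eta^2/(Ca^2))$ [11, Section 5.3].

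A union bound over the $2^n$ subsets gives an $O$ with $\phi_S(O)\le\log\delta_{|S|}+\eta$ for all $S$, where $\eta=C\sqrt{\kappa n}$. By Lemma 1, every ordering of $O'GO$ satisfies

$$\Phi_{\mathbf j}(u)\le\sum_k\log_+\frac{\delta_k}{u\,\delta_{k-1}}+\eta .$$

Since $\Phi_{\mathbf j}(u)=0$ for $u>\|G\|$, integration completes the proof. □

**Proof of Theorem 4, upper bound.** Let $M$ be the positive definite matrix from the proof of Theorem 2, and put $\mu_i=M_{ii}=r_{ii}^2$. Since $M^2=M'M$,

$$\operatorname{tr}M=\mathcal I_o,\qquad (M^2)_{ii}=\mu_iG_{ii},\qquad \det(M^2)_S=\det G_S\prod_{i\in S}\mu_i. \tag{5}$$

Take the random ordering of Lemma 2 with $N=M^2$, and fix $\beta,\gamma>0$.

*Step 1: a bound at each scale.* For $s>0$, draw $k$ independently of the ordering, with probability proportional to $s^{-2k}\Delta_k(M^2)$. Then $S=S_k$ has the determinantal law

$$P_s(S)=\frac{\det(M^2/s^2)_S}{\det(I_n+M^2/s^2)} .$$

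Its inclusion probabilities are

$$a_i(s)=\big[M^2(M^2+s^2I_n)^{-1}\big]_{ii}\le\frac{\mu_iG_{ii}}{s^2}.$$

By Lemma 1 and (5),

$$E\Phi_{\mathbf j}(s/\beta)\ge E\log\det(\beta G_S/s)=\log\det(I_n+M^2/s^2)+E\log P_s(S)+\sum_ia_i(s)\log\frac{\beta s}{\mu_i}.$$

Compare $P_s$ with the product measure that includes $i$ with odds $z_i>0$. Nonnegativity of relative entropy gives

$$E\log P_s(S)\ge\sum_ia_i(s)\log z_i-\sum_i\log(1+z_i).$$

Choose

$$z_i(s)=\frac{\mu_i}{\beta s}\min\Big\{1,\frac{\gamma\mu_i}s\Big\}.$$

Then

$$E\Phi_{\mathbf j}(s/\beta)\ge\log\det(I_n+M^2/s^2)-\sum_ia_i(s)\log_+\frac s{\gamma\mu_i}-\sum_i\log(1+z_i(s)). \tag{6}$$

*Step 2: integration over scales.* The integral of the left side of (6) over $s>0$ is at most $\beta\mathcal I_c$. Since $\int_0^\infty\log(1+a^2/s^2)\,ds=\pi a$, the first term on the right integrates to $\pi\operatorname{tr}M=\pi\mathcal I_o$. For the second term,

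$$\int_0^\infty a_i(s)\log_+\frac s{\gamma\mu_i}\,ds\le\mu_iG_{ii}\int_{\gamma\mu_i}^\infty\frac1{s^2}\log\frac s{\gamma\mu_i}\,ds=\frac{G_{ii}}\gamma .$$

For the third, split the integral at $\gamma\mu_i$ and use $\log(1+z)\le z$ on the upper part:

$$\int_0^\infty\log(1+z_i(s))\,ds\le\frac{\mu_i}\beta\int_0^{\beta\gamma}\log\Big(1+\frac1y\Big)dy+\frac{\mu_i}\beta\le\frac{\mu_i}\beta\big(\log(1+\beta\gamma)+2\big).$$

Therefore

$$\beta\mathcal I_c\ge\pi\mathcal I_o-\frac{\mathcal I_*}\gamma-\frac{\mathcal I_o}\beta\big(\log(1+\beta\gamma)+2\big).$$

*Step 3: choice of constants.* Set $\gamma=\beta\rho$ and divide by $\beta\mathcal I_o$:

$$\frac1L\ge\frac\pi\beta-\frac{3+\log(1+\beta^2\rho)}{\beta^2}.$$

With $\beta=\pi L/2$, this becomes

$$L\le\frac4{\pi^2}\Big(3+\log\Big(1+\frac{\pi^2}4\rho L^2\Big)\Big).$$

Now $\rho L^2\ge1$, and $\frac4{\pi^2}\big(3+\log(1+\pi^2/4)\big)<2$. This proves (2).

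If $\rho\le t$ and $t\ge3$, then (2) first gives $L\le C\log t$. Substituting this into the right side of (2) gives the upper bound in (4). □

For the lower bound we construct matrices whose principal minors of each size are all nearly equal, so that no ordering is much better than another.

**Lemma 3.** *Let $n$ be sufficiently large, and let $b$ be an integer with $4\log n\le b\le n/7$. Put $\tau=\log(1+n/b)$ and $\eta=12\sqrt{(\log n)/b}$. There is an $n\times n$ positive definite $G$ with*

$$L\ge\frac4{\pi^2}e^{-2\eta}(\tau-4),\qquad \rho\le\frac{\pi^2}4\,\frac{e^{2\eta+\tau}}{(\tau-2)^2}.$$

*If also $b\ge12\sqrt n$, then $G$ can be chosen with condition number at most $Ce^{2\tau}$.*

*Proof.* Let $Z$ and $\Xi$ be independent matrices of standard normal entries, of sizes $2n\times n$ and $2n\times(2n+b)$. Put $G=Z'(\Xi\Xi')^{-1}Z$.

*Step 1: the minors.* Let $|S|=k$, and let $Z_S$ consist of the columns of $Z$ indexed by $S$. Given $Z$, the matrix $(G_S)^{-1}$ is Wishart with $b+k$ degrees of freedom and scale $(Z_S'Z_S)^{-1}$ [13, Theorem 3.2.11]. The product formula for Wishart determinants [13, Theorem 3.2.15] gives

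$$\det G_S\overset d=\prod_{l=1}^k\frac{\chi^2_{2n-l+1}}{\chi^2_{b+l}},$$

where the $2k$ chi-square variables are independent.

Let $\psi$ be the digamma function, which satisfies $|\psi(y)-\log y|\le1/y$. For $1\le|\theta|\le\nu/4$,

$$\log E(\chi^2_\nu/\nu)^\theta=\int_0^\theta\big(\psi(\nu/2+y)-\log(\nu/2)\big)dy\le\frac{6\theta^2}\nu .$$

Put $\zeta_l=(2n-l+1)/(b+l)$. All the degrees of freedom exceed $b$. Chernoff's bound with $\theta=b\eta/24\in[1,b/4]$ therefore gives

$$P\Big(\Big|\log\det G_S-\sum_{l\le k}\log\zeta_l\Big|>k\eta\Big)\le2e^{-kb\eta^2/48}=2n^{-3k}.$$

There are at most $n^k$ sets of size $k$. So with probability at least $1-4n^{-2}$,

$$\prod_{l\le|S|}e^{-\eta}\zeta_l\le\det G_S\le\prod_{l\le|S|}e^\eta\zeta_l\qquad\text{for all }S. \tag{7}$$

*Step 2: the Cholesky factors.* On the event (7), Lemma 1 gives $\Phi_{\mathbf j}(u)\le\sum_l\log_+(e^\eta\zeta_l/u)$ for every ordering. Hence

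$$\mathcal I_c\le e^\eta\sum_l\zeta_l\le2ne^\eta\tau .$$

Also $\mathcal I_*\le ne^\eta\zeta_1\le2ne^{\eta+\tau}$.

*Step 3: the symmetric root.* Put $\xi_l^2=e^{-\eta}\zeta_l(n-l+1)/l$, which decreases in $l$. Expanding in principal minors and using (7), for every $k$ we have

$$\det(I_n+G/s^2)\ge\binom nk\prod_{l\le k}\frac{e^{-\eta}\zeta_l}{s^2}=\prod_{l\le k}\frac{\xi_l^2}{s^2}.$$

Take the best $k$ for each $s$, and integrate the logarithm:

$$\pi\operatorname{tr}G^{1/2}\ge\int_0^\infty2\sum_l\log_+(\xi_l/s)\,ds=2\sum_l\xi_l .$$

Now $\xi_l\ge\sqrt2\,e^{-\eta/2}(n-l+1)/(b+l)$, and

$$\sum_{l=1}^n\frac{n-l+1}{b+l}\ge n\sum_{l=1}^n\frac1{b+l}-n\ge n(\tau-2)>0 .$$

Consequently,

$$\mathcal I_o\ge\sum_i(G^{1/2})_{ii}^2\ge\frac{(\operatorname{tr}G^{1/2})^2}n\ge\frac8{\pi^2}e^{-\eta}n(\tau-2)^2 .$$

Together with Step 2, this proves the bounds on $L$ and $\rho$.

*Step 4: the condition number.* For a $p\times q$ standard normal matrix with $p\ge q$, each of the bounds $s_{\min}\ge\sqrt p-\sqrt q-y$ and $s_{\max}\le\sqrt p+\sqrt q+y$ fails with probability at most $e^{-y^2/2}$ [4, Theorem II.13].

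Since $\sqrt{2n+b}-\sqrt{2n}\ge b/(3\sqrt n)$, we have $s_{\min}(\Xi)\ge b/(6\sqrt n)$ except with probability $e^{-b^2/(72n)}\le e^{-2}$. With probability tending to one, $s_{\max}(\Xi)$ and all singular values of $Z$ are of order $\sqrt n$. So with positive probability (7) holds and $G$ has condition number at most $C(n/b)^2$. □

**Proof of Theorem 4, lower bound.** For large $t$, put $\tau_0=\log t+2\log\log t-1$. Apply Lemma 3 with $b=\lceil n/(e^{\tau_0}-1)\rceil$ and let $n\to\infty$, so that $\eta\to0$ and $\tau\to\tau_0$. The bound on $\rho$ tends to

$$\frac{\pi^2}{4e}\,\frac{t\log^2t}{(\tau_0-2)^2}<t,$$

and the bound on $L$ tends to $(4/\pi^2)(\tau_0-4)$. □

**Proof of Corollary 1.** Since $\mathcal I_c\ge\max_iG_{ii}$, we have $\rho\le n$. For $V=\Omega^{-1/2}$ we have $(\Omega^{-1})_{ii}\le\|V\|v_{ii}\le\sqrt\kappa\,v_{ii}^2$, so $\rho\le\sqrt\kappa$ for any positive $f_i$. Both upper bounds now follow from (4).

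For the first lower bound, take $b=\lceil\log^3n\rceil$ in Lemma 3. Then $\eta\le12/\log n$ and $\tau=\log n-O(\log\log n)$.

For the second, take $f_i=1$ and $\Omega=G^{-1}$. Let $n,b\to\infty$ with $\tau\to\frac12\log(\kappa/C)-1$, where $C$ is the constant in Lemma 3. □

**Proof of Theorem 5.** Relabel so that pivoting selects the order $1,\dots,n$, and let $R$ be the upper triangular root. The pivots are nonincreasing, and the pivoting rule gives $\sum_{l\ge k}r_{li}^2\le d_k$ for all $i$ and $k$. Hence

$$\sum_{l:\,d_l\le u}r_{li}^2\le\min\{u,G_{ii}\}.$$

Fix $\gamma\ge1$. Write column $i$ of $R$ as $a_i+b_i$, where $a_i$ retains the coordinates with $d_l>G_{ii}/\gamma$. Then $\|b_i\|^2\le G_{ii}/\gamma$. Using $1/d_l=\int_{d_l}^\infty u^{-2}du$,

$$\sum_l\frac{a_{il}^2}{d_l}\le\int_{G_{ii}/\gamma}^\infty\frac{\min\{u,G_{ii}\}}{u^2}\,du=1+\log\gamma .$$

For an orthogonal $Q$ with rows $q_i'$, the Cauchy–Schwarz inequality gives $(q_i'a_i)^2\le(1+\log\gamma)\sum_ld_lq_{il}^2$. Sum over $i$ and apply Minkowski's inequality:

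$$\sqrt{\mathcal I_o}\le\sqrt{(1+\log\gamma)\mathcal I_p}+\sqrt{\mathcal I_*/\gamma}.$$

The choice $\gamma=\rho L_p^2$ gives $L_p-2\le L_p(1-1/L_p)^2\le1+\log\gamma$, which is the stated inequality. The upper bound on the supremum follows as in Theorem 4.

For the lower bound, let $q\ge2$ be a power of two and $H_q=\sum_{k\le q}1/k$. Put $\nu_l=1/(l(l+1))$ for $l<q$ and $\nu_q=1/q$, so that $\sum_{l\ge k}\nu_l=1/k$. Let $(\epsilon_{jl})$ be a $q\times q$ Hadamard matrix. Consider the $2q$ vectors in $\mathbb R^q$

$$(1+y)e_k/\sqrt k\quad(1\le k\le q),\qquad (\epsilon_{jl}\sqrt{\nu_l})_{l\le q}\quad(1\le j\le q),$$

where $y>0$. Let $G$ be their Gram matrix plus $y'I_{2q}$, with $y'>0$.

For small $y'$, pivoting selects the first $q$ vectors in order, and the remaining pivots tend to zero with $y'$. Letting $y'\to0$ and then $y\to0$ gives $\mathcal I_p\to H_q$ and $\mathcal I_*\to q+H_q$.

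The quantity $\mathcal I_o$ is continuous on positive semidefinite matrices. Pairing the last $q$ vectors with the normalized Hadamard rows shows that its limit is at least $(\sum_l\sqrt{\nu_l})^2\ge(H_q-1)^2$. In the limit, therefore, $L_p\ge H_q-2$ and $\rho\le Cq/\log^2q$. Taking $q$ of the order of a small multiple of $t\log^2t$ completes the proof. □

**Proof of Corollary 2.** For every continuous function $\phi$ on $(0,\infty)$,

$$\frac1n\sum_i\Big|[\phi(\Omega)]_{ii}-\frac1{2\pi}\int\phi(\varphi(t))\,dt\Big|\to0 .$$

Indeed, if $\phi$ is a polynomial and $\varphi$ a trigonometric polynomial, all but a bounded number of the summands vanish. The general case follows by uniform approximation.

The choices $\phi(y)=y^{-1}$ and $\phi(y)=y^{-1/2}$ give the limits for the benchmark and for the symmetric root. The limit for time order is the Kolmogorov–Szegő formula.

Finally, put $N=\Omega^{-1/2}$ and $\mu=(\mathcal M_{-1/2})^{-1/2}$. Any whitening matrix is $QN$ with $Q$ orthogonal, and $v_{ii}^2\le(q_i'Nq_i)N_{ii}$. Uniformly in $Q$,

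$$\sum_iv_{ii}^2\le\mu\operatorname{tr}N+o(n)=n\mu^2+o(n).$$

Since also $n^{-1}\sum_iv_{ii}^{-2}\ge n/\sum_iv_{ii}^2$, no root improves on the limit $\mathcal M_{-1/2}$ for either estimator. □

## References

[1] N. Anari, S. Oveis Gharan, C. Vinzant, Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids, in: Proceedings of the 59th IEEE Symposium on Foundations of Computer Science, 2018, pp. 35–46.

[2] J. Borcea, P. Brändén, T.M. Liggett, Negative dependence and the geometry of polynomials, Journal of the American Mathematical Society 22 (2009) 521–567.

[3] P. Businger, G.H. Golub, Linear least squares solutions by Householder transformations, Numerische Mathematik 7 (1965) 269–276.

[4] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, Amsterdam, 2001, pp. 317–366.

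[5] P.H. Garthwaite, F. Critchley, K. Anaya-Izquierdo, E. Mubwandarikwa, Orthogonalization of vectors with minimal adjustment, Biometrika 99 (2012) 787–798.

[6] A. Kessy, A. Lewin, K. Strimmer, Optimal whitening and decorrelation, The American Statistician 72 (2018) 309–314.

[7] O.B. Linton, E. Mammen, Nonparametric transformation to white noise, Journal of Econometrics 142 (2008) 241–264.

[8] O.B. Linton, E. Mammen, X. Lin, R.J. Carroll, Correlation and marginal longitudinal kernel nonparametric regression, in: Proceedings of the Second Seattle Symposium in Biostatistics, Springer, New York, 2004, pp. 23–33.

[9] C. Martins-Filho, F. Yao, Nonparametric regression estimation with general parametric error covariance, Journal of Multivariate Analysis 100 (2009) 309–333.

[10] J. Matoušek, A. Nikolov, K. Talwar, Factorization norms and hereditary discrepancy, International Mathematics Research Notices (2020) 751–780.

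[11] E.S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, Cambridge, 2019.

[12] C. Mochon, Family of generalized "pretty good" measurements and the minimal-error pure-state discrimination problems for which they are optimal, Physical Review A 73 (2006) 032328.

[13] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, New York, 1982.

[14] A. Nikolov, Randomized rounding for the largest simplex problem, in: Proceedings of the 47th ACM Symposium on Theory of Computing, 2015, pp. 861–870.

[15] M. Nussbaum, A. Szkoła, An asymptotic error bound for testing multiple quantum hypotheses, Annals of Statistics 39 (2011) 3211–3233.

[16] A.F. Ruckstuhl, A.H. Welsh, R.J. Carroll, Nonparametric function estimation of the relationship between two repeatedly measured variables, Statistica Sinica 10 (2000) 51–71.

[17] V. Strassen, The existence of probability measures with given marginals, Annals of Mathematical Statistics 36 (1965) 423–439.

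[18] L. Su, A. Ullah, Y. Wang, Nonparametric regression estimation with general parametric error covariance: a more efficient two-step estimator, Empirical Economics 45 (2013) 1009–1024.

[19] N. Wang, Marginal nonparametric kernel regression accounting for within-subject correlation, Biometrika 90 (2003) 43–52.

[20] Z. Xiao, O.B. Linton, R.J. Carroll, E. Mammen, More efficient local polynomial estimation in nonparametric regression with autocorrelated errors, Journal of the American Statistical Association 98 (2003) 980–992.
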